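# Reference Priors and Minimax Risk for Bounded Linear Regression Require Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of reference priors and minimax risk under log-loss for linear regression with Gaussian noise and $d$ coefficients in $[-1,1]$. The only input is the design matrix. We show that drawing one sample from the finite-sample reference prior is EXP-hard, and that computing the minimax risk to within $2^{-d}$ is EXP-complete. For deterministic algorithms this gives an exponential lower bound with no unproved assumption. The risk is also the capacity of an amplitude-constrained multiple-antenna Gaussian channel. Computing it remains PSPACE-complete when the allowed error is $d^{1-\gamma}$, for any fixed $\gamma\in(0,1)$. The exponent is sharp, since Markov chain Monte Carlo attains error $d/4+1$ in polynomial time.

## 1 Introduction

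The prior that maximizes the mutual information between a parameter and the data has three interpretations. It is the finite-sample reference prior of Bayesian analysis (Bernardo, 1979), the least favorable prior for prediction under log-loss (Haussler, 1997), and the input distribution that achieves channel capacity. When the model is a finite table, it can be approximated by the algorithm of Blahut (1972) and Arimoto (1972).

Lafferty and Wasserman (2001) extended this algorithm to parametric families, replacing its integrals by Markov chain Monte Carlo (MCMC) averages. Their examples were one-dimensional, but their goal was high-dimensional inference. Convex programming methods (Sutter et al., 2015) and learned samplers (Nalisnick & Smyth, 2017) have followed, and Abbott and Machta (2023) argue that in high dimensions the finite-sample prior can be far preferable to its limit, Jeffreys' prior. None of these methods is known to run in time polynomial in the dimension.

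In this paper we show that the goal cannot be reached in general, even for linear regression with bounded coefficients. Ordinary Bayesian computation in this model is easy: Jeffreys' prior is uniform on a cube, and its posterior is log-concave. Nevertheless, one draw from the reference prior can reveal the outcome of an arbitrary exponential-time computation. Unless the polynomial hierarchy collapses, even priors that are only roughly optimal need not have samplers of polynomial size.

Hardness results for capacity are known for quantum channels (Beigi & Shor, 2007), channels with memory (Agarwal, 2017; Elkouss & Pérez-García, 2018), and channels with several senders (Leditzky et al., 2020). Boche et al. (2022) show that optimal inputs cannot be computed from arbitrary real channel entries. Our channel is classical and memoryless, has one sender, and is specified by a rational matrix. Its capacity has been studied through analytic bounds (Dytso et al., 2017), and Mourtada (2023) characterizes the risk of constrained Gaussian models up to constant factors.

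The proof begins with the arithmetization of Shamir (1992) and Shen (1992), applied to long computations in the spirit of Goldwasser et al. (2008). Proof systems were used to obtain hard linear programs by Kalai et al. (2016). We also borrow coset coding from Wyner (1975) and the approximation of output distributions from Han and Verdú (1993). The main difficulty is that a cube imposes no relations among the coefficients. We impose them through very weak additional observations, whose information we can calculate almost exactly.

Section 2 reviews the setting and states the results. Section 3 constructs the designs, and Section 4 analyzes them at two levels of precision. Section 5 gives the matching algorithms and the consequence for samplers.

## 2 Reference Priors and Minimax Risk in the Linear Model

Let $X$ be a rational matrix, written in binary, with linearly independent columns $X_1,\dots,X_d$. The model is

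$$Q_\beta=\mathcal N(X\beta,I),\qquad \beta\in[-1,1]^d .$$

For a prior $\pi$, let $q_\pi$ be the predictive density and $I(\pi)$ the mutual information, in nats. For any density $q$,

$$E_\pi D(Q_\beta\,\|\,q)=I(\pi)+D(q_\pi\,\|\,q).\tag{1}$$

The *minimax risk* is

$$R(X)=\min_q\max_\beta D(Q_\beta\,\|\,q)=\max_\pi I(\pi),$$

and the predictive density of a maximizing prior attains the minimum (Haussler, 1997). The same holds with the cube replaced by a finite subset. The maximizer is unique, since entropy is strictly concave and $q_\pi$ determines $\pi$. We call it the *reference prior*. Observing $k$ trials amounts to replacing $X$ by $\sqrt k\,X$, so we take $k=1$.

As usual, BPP, PSPACE and EXP denote randomized polynomial time, polynomial space, and time $2^{\mathrm{poly}}$. We call an approximation problem *complete* for a class if it can be solved with the resources of that class, and every language in the class can be decided in polynomial time with two calls to any solver.

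**Theorem 1.** *For every language $\mathcal L$ in EXP there is a polynomial-time map from strings $w$ to designs $X$ with the following property. With probability at least $0.99$ under the reference prior, $\beta_1\beta_2=1$ if $w\in\mathcal L$, and $\beta_1\beta_2=-1$ if $w\notin\mathcal L$.*

**Theorem 2.** *The problem of computing $R(X)$*

*(a) to within $2^{-d}$ is EXP-complete;*

*(b) to within $1/d$, or to within $d^{1-\gamma}$ for any fixed $\gamma\in(0,1)$, is PSPACE-complete;*

*(c) to within $d/4+1$ can be solved in randomized polynomial time.*

By the time hierarchy theorem, there is a $c>0$ such that no deterministic algorithm solves (a) in time $O(2^{s^c})$ on inputs of $s$ bits. The same is true of computing the reference prior's moment $E\beta_1\beta_2$ to within $0.9$. Sampling from the reference prior to within total variation distance $1/3$ is impossible in polynomial time unless BPP = EXP. It is impossible with polynomial memory, even in exponential time, unless PSPACE = EXP.

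We need one calculation. Let $q$ be a mixture of Gaussians with identity covariance, and let $m(y)$ and $C(y)$ be the posterior mean and covariance of the center. Then $\nabla\log q=m(y)-y$ and $\nabla^2\log q=C(y)-I$. With $Z$ standard normal, it follows that

$$\nabla_\theta D(\mathcal N(\theta,I)\|q)=\theta-E\,m(\theta+Z),\qquad \nabla^2_\theta D(\mathcal N(\theta,I)\|q)=I-E\,C(\theta+Z).\tag{2}$$

In particular, on any convex set containing the centers, the divergence is Lipschitz with constant equal to the diameter. We also obtain a vector form of Smith's (1971) observation that weak signals have binary optimal inputs.

**Lemma 1.** *If $\sum_j|\langle X_i,X_j\rangle|\le\|X_i\|$ for every $i$, then the reference prior is supported on the vertices of the cube.*

*Proof.* Draw $\beta$ from the reference prior $\pi$, and round its coordinates independently to $\pm1$, preserving their means. Let $\bar\pi$ be the resulting law. By (2), the second derivative of $D(Q_\beta\|q_{\bar\pi})$ in $\beta_i$ is at least $\|X_i\|^2-(\sum_j|\langle X_i,X_j\rangle|)^2\ge0$. Applying (1), and then Jensen's inequality in each coordinate, gives $I(\pi)\le E_\pi D(Q_\beta\|q_{\bar\pi})\le I(\bar\pi)$. By uniqueness, $\pi=\bar\pi$. □

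## 3 A Construction of Hard Designs

Fix $\mathcal L\in\mathrm{EXP}$ and an input $w$. Put $f^*=1$ if $w\in\mathcal L$ and $f^*=-1$ otherwise. A *flag* $f\in\{\pm1\}$ is a claim about the value of $f^*$.

### 3.1 From computations to uniform distributions

We first arrange that only the correct flag can produce a uniform distribution.

**Lemma 2.** *There are sets $\mathcal A_{1},\mathcal A_{-1}$ of strings of a common polynomial length, a set $\Omega=\{0,1\}^{n_0}$, a power of two $J$, a number $\varepsilon\in(0,1)$, and a map $e(\omega,j)\in\Omega$ defined for $\omega\in\mathcal A_1\cup\mathcal A_{-1}$ and $j\in\mathbb Z_J$, such that:*

*(i) for some $\mathcal T\subset\mathcal A_{f^*}$, the map $e$ is a bijection from $\mathcal T\times\mathbb Z_J$ to $\Omega$;*

*(ii) if $\omega$ has any law on $\mathcal A_{-f^*}$ and $j$ is independent and uniform, then $e(\omega,j)$ is at total variation distance at least $\varepsilon$ from uniform.*

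*Given $w$, the parameters, the map $e$, and membership in $\mathcal A_f$ are computable in polynomial time. The numbers $J$ and $1/\varepsilon$ are at most $2^{\mathrm{poly}}$, and at most polynomial if $\mathcal L\in\mathrm{PSPACE}$.*

*Proof.* Consider Boolean functions of $\nu=\mathrm{poly}(|w|)$ variables. Starting from zero, we can reach the constant function $1\{w\in\mathcal L\}$ by operations of the forms

$$F\mapsto\exists x_i\,F,\qquad F\mapsto T\wedge\neg F,$$

where $T$ is a formula of polynomial size and the $k$-th operation is computable in polynomial time from $w$ and $k$.

For PSPACE, polynomially many operations evaluate a quantified Boolean formula. For EXP, we use its equality with alternating polynomial space (Chandra et al., 1981). Membership is decided by a game on configurations of polynomial length. The players alternate, a player with no move loses, plays have length at most $2^{\mathrm{poly}}$, and a formula $T(c,c')$ describes the legal moves. The recursion $F_{t+1}(c)=\exists c'\,[T(c,c')\wedge\neg F_t(c')]$ finds the winning configurations in $2^{\mathrm{poly}}$ rounds, using two blocks of variables alternately. We then restrict to the initial configuration and quantify all variables.

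Now work over a field $\mathbb F$ whose size $\kappa$ is a power of two. Replace the operations by

$$P\mapsto1-(1-P|_{x_i=0})(1-P|_{x_i=1}),\qquad P\mapsto\tilde T\,(1-P),$$

where $\tilde T$ is the usual polynomial for $T$, of degree at most its size. After each operation, apply $P\mapsto(1-x_i)P|_{x_i=0}+x_iP|_{x_i=1}$ for every $i$ in turn. This restores multilinearity without changing values on Boolean points.

We obtain polynomials $P_1=0,\dots,P_m=1\{w\in\mathcal L\}$, of degree at most $D_0=\mathrm{poly}(|w|)$ in each variable. Pad the sequence so that $m\ge2$ is a power of two, and take $2mD_0\le\kappa<4mD_0$. The field can be constructed in polynomial time (Shoup, 1990). Each step has the form

$$P_{k+1}(r)=\Phi_k(r,P_k|_\Lambda),$$

where $\Lambda$ is the line through $r$ in a coordinate direction $i_k$, and $\Phi_k$ is computable in polynomial time. Setting $\Phi_m=0$ and $i_m=1$ makes this valid for $k$ modulo $m$.

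Let $\mathcal A_f$ consist of the triples $\omega=(k,\Lambda,g)$, where $\Lambda$ is a line in direction $i_k$ and $g$ is a univariate polynomial of degree at most $D_0$. We require $g=0$ if $k=1$, and $g=1\{f=1\}$ if $k=m$. Call $k$ the *level*, and call $\omega$ *true* if $g=P_k|_\Lambda$. Let $\Omega=\mathbb Z_m\times\mathbb F^\nu\times\mathbb F$ and $J=\kappa^2$, and read $j$ as a pair $(y,c)\in\mathbb F^2$. With $r$ the point of $\Lambda$ whose $i_k$-th coordinate is $y$, define

$$e(\omega,j)=\begin{cases}(k,\;r,\;g(y))&c=0,\\ (k+1,\;r,\;\Phi_k(r,g)+c)&c\neq0.\end{cases}$$

Let $\mathcal T$ be the set of true triples. The true triple of level $k$ through $r$ produces $(k,r,P_k(r))$ once. The true triple of level $k-1$ through $r$ produces every other point $(k,r,\cdot)$ once. This proves (i).

For (ii), let $\eta$ be the distance from uniform. Let $p_k$ be the probability that $\omega$ has level $k$, and $\alpha_k$ the probability that it has level $k$ and is not true. The output has first coordinate $k$ with probability $p_k/\kappa+(1-1/\kappa)p_{k-1}$, which is within $\eta$ of $1/m$. Since $\kappa\ge4$, considering the largest deviation gives $|p_k-1/m|\le2\eta$ for all $k$.

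Distinct polynomials agree at no more than $D_0$ points. The probability of the set $\{(k,r,P_k(r)):r\in\mathbb F^\nu\}$ therefore lies between the two sides of

$$\frac1{m\kappa}-\eta\ \le\ \frac{p_k-(1-D_0/\kappa)\alpha_k+\alpha_{k-1}}{\kappa}.$$

Thus $(1-D_0/\kappa)\alpha_k\le\alpha_{k-1}+2\kappa\eta$. Since $\alpha_1=0$ and $(1-D_0/\kappa)^{-m}\le2$, we get $\alpha_m\le4m\kappa\eta$. The flag is wrong, so $\alpha_m=p_m\ge1/m-2\eta$. Hence (ii) holds with $\varepsilon=1/(5m^2\kappa)$. □

### 3.2 From circuits to design matrices

Consider the model $Y=av+Z$, with $v\in\{\pm1\}^L$ and $a\in(0,1/2]$ rational. Let $q_0$ be the predictive density of the uniform prior. For a prior $\mu$ on $v$, define its *deficit* to be

$$\delta(\mu)=D(q_\mu\,\|\,q_0).$$

By (1) and symmetry, $I(v;Y)=U_0-\delta(\mu)$, where $U_0$ is the information of the uniform prior.

Put $\tau_i=\tanh(aY_i)$ and $\rho=E_{q_0}\tau_i^2$. The bounds $P(|Y_i|\ge1)\tanh^2a\le\rho\le a^2EY_i^2$ give $a^2/4\le\rho\le2a^2$. The likelihood ratio of $v$ with respect to $q_0$ is $\prod_i(1+v_i\tau_i)$, so

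$$E[\tau_i\mid v]=\rho v_i,\qquad E[\tau_i^2\mid v]=\rho.\tag{3}$$

Now take a circuit of $N\ge\max(L,1/a)$ NAND gates, with $+1$ representing truth and every input feeding some gate. One input is the flag. The circuit accepts or rejects, and it outputs a vector in $\{\pm1\}^L$. Let $S_f$ be the set of outputs on accepted inputs with flag $f$, and assume that $S_f=-S_f$.

Figure 1 turns the circuit into a design. Call a vertex $\beta$ *valid* if it satisfies all the equations in the figure. The rows scaled by $b$ reward validity. The sign $s$ hides the wires from the observation $Y$, and the factor $1/(1-\rho)$ compensates for what $Y$ reveals about the remaining coordinates.

---

**Design of a circuit**

*Input:* The circuit, the amplitude $a$, and a rational $b>0$.

*Coefficients:* $\beta$ consists of $v_1,\dots,v_L$, two signs $s,t$, a coordinate $h$ for each wire, a slack $z$ for each gate, and slacks $z_i',z_i''$ for each output. Here $\beta_1=s$, and $\beta_2$ is the coordinate of the flag wire.

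*Equations:*

- $h_1+h_2+2h_3-z-s=0$, for each gate with inputs $h_1,h_2$ and output $h_3$
- $h-s=0$, for the wire indicating acceptance
- $v_i+t+h+s-2z_i'-2z_i''=0$, for the $i$-th output wire $h$

*Matrices:*

1. For each equation and each pair of its signed terms, $G$ has a row computing their difference.
2. $Wv$ has entry $v_i$ in position $v_i$, entry $v_i/4$ in positions $z_i',z_i''$, and zeros elsewhere.
3. $V=GW/(1-\rho)$.

*Output:* $X\beta=\big(av,\ \ bG(\beta-Wv)+bVv\big)$

---

Figure 1: The design matrix associated with a circuit

**Lemma 3.** *There is an absolute constant $c$ such that, for $b\le N^{-c}$, a rational rounding of this design has full column rank, is computable in polynomial time, and satisfies the following. The number $U$ depends only on $a,b,L,N$.*

*(i) The reference prior is supported on vertices, and every valid vertex has $v\in S_{\beta_1\beta_2}$.*

*(ii) If $\pi$ is a prior on vertices under which $v$ has law $\mu$, then*

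$$I(\pi)\le U-\delta(\mu)-\tfrac12b^2\,\pi(\text{invalid}).$$

*(iii) For every law $\mu$ on $S_1\cup S_{-1}$,*

$$R(X)\ge U-\delta(\mu)-N^c\big(b^2\sqrt{\delta(\mu)}+b^4\big).$$

*Proof.* We first use the exact value of $\rho$. The dimensions and norms of $G,W,V$ are $N^{O(1)}$.

At a vertex, a gate equation can be satisfied by its slack exactly when $sh_3$ is the NAND of $sh_1$ and $sh_2$. An output equation can be satisfied exactly when $v_i=t\,sh$. So at a valid vertex the products $sh$ form an accepting computation, and $v$ is $t$ times its output. This gives the second claim of (i).

If $X\beta=0$, then $v=0$ and $G\beta=0$, so all terms within each equation are equal. An output equation gives $s=0$. Since $s$ occurs in every equation, $\beta=0$, and $X$ has full column rank.

For a column belonging to $v$, the sum in Lemma 1 is at most $a^2+b^2N^{O(1)}$, and the norm is at least $a$. Every other column is $b$ times a nonzero integer vector, and its sum is at most $b^2N^{O(1)}$. Lemma 1 therefore applies when $c$ is large, completing (i).

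For the terms $u_1,\dots,u_k$ of an equation,

$$\sum_{i<j}(u_i-u_j)^2=k\sum_i u_i^2-\Big(\sum_i u_i\Big)^2 .$$

The first expression on the right is constant on vertices. Hence $\|G\beta\|^2$ equals a constant $G_0$ at valid vertices, and is at most $G_0-1$ at the others.

Let $Y'$ be the second block of observations, and set

$$\xi=G(\beta-Wv)+V(v-\tau).$$

Given $\beta$ and $Y$, the law of $Y'$ is $\mathcal N(bV\tau+b\xi,I)$. The chain rule and the conditional form of (1) give

$$I(\pi)=U_0-\delta(\mu)+\tfrac12b^2E\|\xi\|^2-E\,D\big(\mathrm{law}(Y'\mid Y)\,\|\,\mathcal N(bV\tau,I)\big).\tag{4}$$

By (3) and the choice of $V$, we have $E[\xi\mid\beta]=G\beta$. Consequently

$$E[\,\|\xi\|^2\mid\beta]=\|G\beta\|^2+(\rho-\rho^2)\|V\|_F^2 .$$

Dropping the last term of (4) proves (ii), with $U=U_0+\frac12b^2\big(G_0+(\rho-\rho^2)\|V\|_F^2\big)$. Each equation contributes to $G_0$ and $\|V\|_F^2$ according to its type alone, so $U$ depends only on $a,b,L,N$.

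For (iii), draw $v$ from $\mu$, and draw independent fair signs $s,t$. Choose an accepted input with output $tv$, multiply its wire values by $s$, and solve for the slacks. When $z_i'+z_i''=0$, choose their order by a fair coin. This prior is supported on valid vertices, and it satisfies $E[\beta\mid v]=Wv$. Therefore

$$E[\xi\mid Y]=V\big(E[v\mid Y]-\tau\big).$$

Let $\xi'$ be a conditionally independent copy of $\xi$ given $Y$. The last divergence in (4) is at most the chi-squared divergence

$$E\big[e^{b^2\langle\xi,\xi'\rangle}\mid Y\big]-1\le b^2\|E[\xi\mid Y]\|^2+b^4N^{O(1)}.$$

It remains to bound $E[v\mid Y]-\tau$. Fix $i$ and write $q_\mu/q_0=A+B\tau_i$, where $A,B$ do not depend on $Y_i$. Bayes' rule gives $E[v_i\mid Y]=(B+A\tau_i)/(A+B\tau_i)$. Hence

$$E\big|E[v_i\mid Y]-\tau_i\big|=E_{q_0}\big[|B|(1-\tau_i^2)\big]\le E_{q_0}|B|.$$

By Pinsker's inequality,

$$\rho\,E_{q_0}|B|=\int\tau_i\,\mathrm{sign}(B)\,(q_\mu-q_0)\le\sqrt{2\delta(\mu)}.$$

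Thus $E\|E[v\mid Y]-\tau\|^2\le2L\sqrt{2\delta(\mu)}/\rho$, and (iii) follows from $\rho\ge1/(4N^2)$.

Finally, $\rho$ is a one-dimensional Gaussian integral of a function analytic in a strip. The trapezoidal rule computes it in time polynomial in the number of digits. By (1) and the Lipschitz bound from (2), we can round $1/(1-\rho)$ so that every $I(\pi)$ changes by at most $b^4$. The proofs of (i) and of full rank are unaffected. Add $b^4$ to $U$ and increase $c$. □

## 4 Analysis of the Construction

We now choose circuits for which the wrong flag forces a larger deficit. The first choice detects exponentially small departures from uniformity. The second applies only to PSPACE, but gives a gap large enough to amplify.

In both cases, $X^{f}$ denotes the design obtained when the circuit is modified to accept only the flag $f$. We pad the circuits to a common number of gates, so that their designs share the same $U$.

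### 4.1 Using Fourier coefficients

Here we prove Theorem 1 and the hardness in Theorem 2(a).

*Reduction to three marginals.* Identify $\{0,1\}^n$ with the set of all pairs $(\omega,j)$, where $\omega$ is any string of the length in Lemma 2. Embed $\Omega$ in this set by padding with zeros. Let $\mathcal E_f$ consist of the triples

$$\big(e(\omega,j),\,(\omega,j),\,(\omega,j+1)\big)\ \text{ with }\omega\in\mathcal A_f,\qquad (x,x',x')\ \text{ with }x\notin\Omega .$$

For $f^*$, take the triples of the first kind with $\omega\in\mathcal T$, and match the unused values by triples of the second kind. The uniform law on this collection has three uniform marginals.

Conversely, suppose a law on $\mathcal E_{-f^*}$ has all three marginals within total variation distance $\eta$ of uniform. Let $p(\omega,j)$ be its masses on triples of the first kind. Comparing the last two marginals gives

$$\sum_{\omega,j}|p(\omega,j)-p(\omega,j-1)|\le4\eta .$$

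So averaging $p$ over $j$ changes it by at most $4J\eta$ in $\ell_1$. By the first marginal, the image under $e$ of the averaged measure is within $6J\eta$ in $\ell_1$ of the measure giving mass $2^{-n}$ to each point of $\Omega$. Normalizing and applying Lemma 2(ii) gives

$$\eta\ge\varepsilon_1:=\varepsilon2^{-n}/(6J).\tag{5}$$

If $p=0$, this bound is immediate from the first marginal.

*The circuit.* One can construct in polynomial time a linear map $\alpha\mapsto C_\alpha$ from $\mathbb F_2^n$ to subsets of $[\ell]$, under symmetric difference, with $0.45\ell\le|C_\alpha|\le0.55\ell$ for all $\alpha\ne0$ (Alon et al., 1992). By repeating coordinates, we make $\ell$ and every $|C_\alpha|$ even. In the same way we make $\ell$ a polynomial in $|w|$ as large as required below.

Write $\chi_C(u)=\prod_{i\in C}u_i$. For $u\in\{\pm1\}^\ell$, define $x(u)\in\mathbb F_2^n$ and a sign $f(u)$ by

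$$(-1)^{\alpha\cdot x(u)}=\chi_{C_\alpha}(u),\qquad f(u)=\chi_{[\ell]}(u).$$

The map $u\mapsto(x(u),f(u))$ is a surjective homomorphism, and is unchanged by $u\mapsto-u$. Let $S_f$ consist of the vectors $v=(u_1,u_2,u_3)$ such that every $f(u_j)$ equals $f$ and $(x(u_1),x(u_2),x(u_3))\in\mathcal E_f$. A circuit of size polynomial in $|w|$ and $\ell$ checks this condition and outputs $v$. Take $a=1/2$, so that $1/16\le\rho\le1/2$.

*The correct flag.* For a law $\mu$ on $v$, put $\hat\mu(C)=E_\mu\chi_C(v)$. Then

$$q_\mu/q_0=\sum_C\hat\mu(C)\chi_C(\tau),$$

and under $q_0$ the functions $\chi_C(\tau)$ are orthogonal with squared norms $\rho^{|C|}$.

Define $\mu^*$ by drawing a triple from $\mathcal E_{f^*}$ with uniform marginals, and then drawing the blocks $u_j$ independently and uniformly from the corresponding fibers. The coefficient $\hat\mu^*(C)$ vanishes unless $C$ meets each block in some $C_\alpha$ or its complement. It also vanishes if $C$ lies in a single block and $\alpha\ne0$. At most $2^{3n+3}$ sets remain, and the nonempty ones have size at least $0.9\ell$. Bounding relative entropy by chi-squared gives

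$$\delta(\mu^*)\le\delta_0:=2^{3n+3}\rho^{0.9\ell}.$$

Choose $b$ with $\rho^{0.7\ell}\le b^2\le2\rho^{0.7\ell}$. For large $\ell$, Lemma 3 applies and yields

$$R(X)\ge U-2\delta_0,\qquad R(X^{f^*})\ge U-2\delta_0.\tag{6}$$

*The wrong flag.* For any of the three designs, let $\pi$ be a prior on vertices with $I(\pi)\ge U-3\delta_0$. Lemma 3(ii) gives $\delta(\mu)\le3\delta_0$ and $\pi(\text{invalid})\le6\delta_0/b^2$. For nonempty $C$, Cauchy-Schwarz and (3) give

$$\rho^{2|C|}\hat\mu(C)^2=\Big(\int\chi_C(\tau)(q_\mu-q_0)\Big)^2\le\int(\sqrt{q_\mu}-\sqrt{q_0})^2\cdot\int2\chi_C(\tau)^2(q_\mu+q_0)\le4\rho^{|C|}\delta(\mu).$$

Therefore $\pi(\text{invalid})$ and every $|\hat\mu(C)|$ with $0<|C|\le0.55\ell$ are at most

$$\zeta=2^{3n+6}\rho^{0.1\ell}.$$

Let $\mathcal B$ be the event that $\beta$ is valid and $\beta_1\beta_2=-f^*$. For $\alpha\neq0$, the function

$$1\{f(u_j)=-f^*\}\,(-1)^{\alpha\cdot x(u_j)}=\tfrac12\big(\chi_{C_\alpha}(u_j)-f^*\chi_{[\ell]\setminus C_\alpha}(u_j)\big)$$

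has expectation at most $\zeta$ in absolute value. The indicator agrees with $1_{\mathcal B}$ on valid vertices. If $\pi(\mathcal B)>0$, then conditionally on $\mathcal B$, every nontrivial Fourier coefficient of the law of $x(u_j)$ is at most $2\zeta/\pi(\mathcal B)$ in absolute value. By Parseval's identity, that law is within total variation distance $2^{n/2}\zeta/\pi(\mathcal B)$ of uniform. On $\mathcal B$ the triple lies in $\mathcal E_{-f^*}$, so (5) gives, for large $\ell$,

$$\pi(\mathcal B)+\pi(\text{invalid})\le2^{n/2}\zeta/\varepsilon_1+\zeta\le0.01.\tag{7}$$

By (6) and Lemma 3(i), this applies to the reference prior of $X$, which proves Theorem 1.

For $X^{-f^*}$, the left side of (7) equals one under every prior on vertices. Hence $R(X^{-f^*})<U-3\delta_0$. The risks of $X^{1}$ and $X^{-1}$ thus differ by more than $\delta_0$, and the larger one identifies $f^*$. Since $d\ge9\ell$ and $\rho\ge1/16$, we have $\delta_0>2\cdot2^{-d}$. □

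### 4.2 Using the information density

Here we prove the hardness in Theorem 2(b). Let $\mathcal L\in\mathrm{PSPACE}$. We encode each of $J$ strings so that it becomes visible only when the noise in its block is unusually favorable. Two blocks are rarely visible together, so the deficit measures the sum of the marginal entropies.

*Reduction to entropies.* Consider the tuples $(e(\omega,j+i))_{j\in\mathbb Z_J}$, for $\omega\in\mathcal A_f$ and $i\in\mathbb Z_J$. For $f^*$, Lemma 2(i) supplies $|\Omega|$ tuples, any two of which differ in every coordinate. For $-f^*$, concavity of entropy, Lemma 2(ii) and Pinsker's inequality bound the average marginal entropy under any law by $\log|\Omega|-2\varepsilon^2$.

Concatenate polynomially many such tuples coordinatewise, obtaining sets $\mathcal E_f\subset(\{0,1\}^n)^J$. By subadditivity of entropy, we can arrange that $n\ge|w|$, that $J\le\sqrt n/10$, and that:

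- $\mathcal E_{f^*}$ contains $2^n$ tuples, any two of which differ in every coordinate;
- every law on $\mathcal E_{-f^*}$ satisfies $J^{-1}\sum_jH(x_j)\le n\log2-\sqrt n$.

We may take $n$ larger than any fixed constant, and asymptotic notation refers to $n\to\infty$.

*The threshold.* Let $\ell+1$ be the least power of two exceeding $n^{20}$. Put $a=n^{-8}$ and $\sigma=a\sqrt\ell\in[n^2,2n^2]$. For a block $c\in\{\pm1\}^\ell$, let $\iota_c(Y)=\sum_i\log(1+c_i\tau_i)$. When $c$ is the true block, this has the law of

$$\iota=\sigma^2+a\sum_iZ_i-\sum_i\log\cosh(a^2+aZ_i),$$

whatever $c$ is. The terms of the last sum lie in $[0,a^2(a+Z_i)^2/2]$ and have mean $a^2/2+O(a^4)$. Since $\ell a^4=O(n^{-12})$, Bernstein's inequality shows that $\iota$ is within 2 of a $\mathcal N(\sigma^2/2,\sigma^2)$ variable, except with probability $e^{-n}$.

Let $K$ be a large constant, put $t_0=\sqrt{2K\log n}$, and let $\lambda=P(Z_1>t_0)=n^{-K+o(1)}$. Choose an integer $M=\Theta(n^4)$ and set

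$$r_0=M\log2=\sigma^2/2+t_0\sigma+O(1),\qquad r_1=r_0+n\log2 .$$

Since $t_0n/\sigma\to0$,

$$P(\iota>r)=(1+o(1))\lambda\quad\text{uniformly for }r\in[r_0,r_1].\tag{8}$$

The function $\psi(r)=E(\iota-r)^+$ is convex and decreasing, with derivative $-P(\iota>r)$. Since $\iota\le\ell\log2$, we have $\psi(r_0)\le\ell\lambda$.

*The circuit.* For $u\in\{0,1\}^M$ and $x\in\{0,1\}^n$, use the bits of $u$, followed by those of $x$, as the coefficients of a polynomial $h(y)=\sum_{i\ge1}h_iy^{2i-1}$ over $\mathbb F_{\ell+1}$. Define

$$c(x,u)=\big((-1)^{\mathrm{Tr}\,h(y)}\big)_{y\ne0}.$$

We use two properties of these dual BCH codes (MacWilliams & Sloane, 1977). First, if $h\neq0$, the Carlitz-Uchiyama bound says that the sum of the coordinates is at most $(\deg h-1)\sqrt{\ell+1}+1=O(n^{14})$ in absolute value. Second, if $h_1,\dots,h_n$ are independent and uniform, then any $n$ coordinates are independent fair signs. The latter holds when $u$ is uniform and $x$ is fixed.

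For $h\ne0$ and complex $|z|\le n^{-15}$, the first property gives

$$\Big|\prod_i(1+zc_i)\Big|\le\exp\Big(|z|\,\Big|\sum_ic_i\Big|+\ell|z|^2/2\Big)\le2 .$$

By Cauchy's estimate, the coefficient of $z^k$ is at most $2n^{15k}$ in absolute value. By the second property, averaging over $u$ removes the coefficients with $1\le k\le n$. As $\rho\le2n^{-16}$, the function $F(c)=\prod_i(1+\rho c_i)$ satisfies

$$F(c(x,u))\le2\ \text{ for }(x,u)\ne0,\qquad E_uF(c(x,u))\le1+2^{-n}\ \text{ for }x\ne0.\tag{9}$$

Let $S_f$ consist of the vectors $\pm(c(x_1,u_1),\dots,c(x_J,u_J))$ with $(x_1,\dots,x_J)\in\mathcal E_f$. The circuit reads the flag, the strings $\omega$, the shifts, the $u_j$ and the sign. Its size is $N\le n^{c'}$, with $c'$ independent of $K$.

Choose $b^2$ within a constant factor of $\lambda^{3/4}$. For $K$ large enough, Lemma 3 applies and $b^2/2\ge J\psi(r_0)$. Moreover, the error term in Lemma 3(iii) is $o(\lambda)$ whenever $\delta(\mu)=O(L\lambda)$.

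*The wrong flag.* Let $\pi$ be a prior on vertices for $X^{-f^*}$. Fix a representation of $v$ at each valid vertex, and let $p_j$ be the law of $x_j$ given validity. (If validity has probability zero, the bound on $\delta(\mu)$ below is trivial.) On block $j$, use the test function

$$\phi_j=\max_{x,u,\pm}\Big(\iota_{\pm c(x,u)}-r_0-\log\frac2{p_j(x)}\Big)^+.$$

The weights $2^{-M}p_j(x)/2$ sum to one over $(x,u,\pm)$, and $E_{q_0}[e^{\iota_c};\,\iota_c>r_0]=P(\iota>r_0)$. Hence $E_{q_0}e^{\phi_j}\le1+2\lambda$. Under $\pi$, Jensen's inequality gives

$$E\phi_j\ge\pi(\text{valid})\,\psi\big(r_0+\log2+H(p_j)\big).$$

Apply the inequality $D(q\|q_0)\ge E_q\phi-\log E_{q_0}e^\phi$ to $\phi=\sum_j\phi_j$. The blocks are independent under $q_0$, so convexity of $\psi$ gives

$$\delta(\mu)\ge\pi(\text{valid})\,J\psi(r_1-\sqrt n+1)-2J\lambda .$$

Since $b^2/2\ge J\psi(r_0)$, Lemma 3 yields

$$R(X^{-f^*})\le U-J\psi(r_1-\sqrt n+1)+2J\lambda.\tag{10}$$

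*The correct flag.* Let $\mu^*$ choose uniformly among the $2^n$ distinguished tuples, with independent uniform $u_j$ and the sign $+$. Condition on the true choice, and let $\iota_1,\dots,\iota_J$ be the independent copies of $\iota$ belonging to its blocks.

Write $q_{\mu^*}/q_0=A+B$, where $A$ collects the terms with the true tuple and $B$ collects the rest. Then

$$A=2^{-n}\prod_j\big(e^{\iota_j-r_0}+B_j\big),$$

where $B_j$ is the contribution of the incorrect values of $u_j$. By (3), if $c$ is the true block then $Ee^{\iota_{c'}}=F(cc')$, with the product taken coordinatewise. The code is linear, and every other tuple differs from the true one in every coordinate. So (9) gives

$$EB\le(1+2^{-n})^J,\qquad E\prod_j(1+B_j)\le3^J .$$

By concavity of the logarithm and $B\ge0$,

$$\log(A+B)\le\log(1+A)+\frac{B-1}{1+A}\le\log(1+A)+\frac A{1+A}+(B-1).\tag{11}$$

The last term has expectation at most $o(\lambda)$. The event $\prod_j(1+B_j)>e^{\sqrt n/2}$ has probability at most $3^Je^{-\sqrt n/2}$. Since $A\le2^L$, it contributes $o(\lambda)$ to the first two terms.

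Outside this event, $A\le e^{T-y_0}$, where

$$T=\sum_j(\iota_j-r_0)^+,\qquad y_0=n\log2-\sqrt n/2 .$$

If $T=0$, the first two terms of (11) are exponentially small. Otherwise their sum is at most $(T-y_0)^++2$. Separating the cases in which one or several $\iota_j$ exceed $r_0$, we have

$$(T-y_0)^+\le\sum_j(\iota_j-r_0-y_0)^++\sum_{j\ne j'}(\iota_j-r_0)^+\,1\{\iota_{j'}>r_0\}.$$

The second sum has expectation $O(J^2\ell\lambda^2)=o(\lambda)$, and $P(T>0)\le(1+o(1))J\lambda$. Therefore

$$\delta(\mu^*)\le J\psi(r_1-\sqrt n/2)+3J\lambda=O(L\lambda).$$

Combining this with Lemma 3(iii), (8) and (10) gives

$$R(X^{f^*})-R(X^{-f^*})\ge(1-o(1))\,J\lambda\,(\sqrt n/2-1)-6J\lambda\ge\lambda .$$

*Amplification.* Replace each design by a block-diagonal matrix with $k$ copies of it. This multiplies the risk by $k$, since capacity is additive over independent channels. If the original designs have at most $d_0$ columns, take $k\ge(4d_0/\lambda)^{1/\gamma}$, which is polynomial. The gap is then at least $4d^{1-\gamma}$, where $d=kd_0$ bounds the new dimensions. □

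## 5 Algorithms: What Can Be Computed

We now prove the upper bounds in Theorem 2, which use standard methods. Running a multiplicative update in polynomial space is the approach of Jain et al. (2009).

*Proof of the upper bounds in (a) and (b).* Fix $\eta>0$. By (2), there is a grid $\Gamma$ in the cube whose minimax risk is within $\eta$ of $R(X)$, with $\log|\Gamma|$ polynomial in the input length and $\log(1/\eta)$. Let $p^*$ be the optimal prior on $\Gamma$. Starting from the uniform prior $p_0$, run the Blahut-Arimoto iteration

$$p_{t+1}=p_te^{F_t}/Z_t,\qquad |F_t(\beta)-D(Q_\beta\|q_{p_t})|\le\eta .$$

By (1) and the data processing inequality,

$$D(p^*\|p_t)-D(p^*\|p_{t+1})=E_{p^*}F_t-\log Z_t\ge I(p^*)-\eta-\log Z_t,$$

$$\log Z_t=E_{p_{t+1}}F_t-D(p_{t+1}\|p_t)\le I(p_{t+1})+\eta .$$

Summing the first line shows that $\max_{t<T}\log Z_t$ is within $2\eta$ of $I(p^*)$ once $T\ge\eta^{-1}\log|\Gamma|$.

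Up to a constant, $D(Q_\beta\|q_{p_t})$ is a Gaussian integral of $-\log q_{p_t}(y)$, whose gradient has norm at most $\|y\|+2^{\mathrm{poly}}$. So $F_t(\beta)$ can be computed as a Riemann sum with $2^{\mathrm{poly}}$ terms, using polynomially many digits and keeping weights on the logarithmic scale. For $\eta=2^{-d}/4$, storing all the tables takes exponential time. For $\eta=1/(4d)$, the number $T$ is polynomial. Recomputing earlier values whenever they are needed then gives a recursion of polynomial depth, with polynomial space at each level. □

*Proof of (c).* Work in the $d$-dimensional column space of $X$. Let $\varphi$ be the standard normal density and $\Pi$ the projection onto $X[-1,1]^d$. The normalized maximum likelihood density (Shtarkov, 1987) is

$$\bar q(y)=\varphi(y-\Pi y)/\mathcal W,\qquad \mathcal W=\int\varphi(y-\Pi y)\,dy .$$

Mourtada (2023) relates $\mathcal W$ to the Wills functional of convex geometry. Since $Q_\beta\le\mathcal W\bar q$ pointwise, $R(X)\le\log\mathcal W$.

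Let $\pi$ be the law of the maximum likelihood estimate when $y\sim\bar q$, and put $q'=q_\pi*\varphi$. For all $y$ and $\beta$, Jensen's inequality gives

$$\log q'(y)=\log E_{Y\sim Q_\beta}\frac{q_\pi(Y)\varphi(y-Y)}{Q_\beta(Y)}\ge-D(Q_\beta\|q_\pi)+\log\varphi(y-X\beta)-\frac d2 .$$

Set $X\beta=\Pi y$ and average over $y\sim\bar q$. Since $D(\bar q\|q')\ge0$,

$$\log\mathcal W-d/2\le I(\pi)\le R(X)\le\log\mathcal W .$$

The integrand defining $\mathcal W$ is log-concave and can be evaluated by convex quadratic programming. It is maximized at the origin, is within a constant factor of its maximum on the unit ball, and has Gaussian tails beyond radius $2^{\mathrm{poly}}$. Such a function can be integrated to within a factor of two in randomized polynomial time by MCMC (Lovász & Vempala, 2006). Subtracting $d/4$ from the logarithm of the estimate proves (c). □

One might hope that good priors have compact descriptions even if they are hard to find. Call a Boolean circuit that maps random bits to points of the cube a *generator*. A Markov chain run for polynomially many efficient steps is a generator of polynomial size. So is a finite-precision neural sampler of polynomial size, however it was trained.

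**Corollary.** *Fix $\gamma\in(0,1)$. If every design has a generator of polynomial size whose law satisfies $I(\pi)\ge R(X)-d^{1-\gamma}$, then PSPACE equals the polynomial hierarchy, which therefore collapses.*

*Proof.* Use the amplified designs of Section 4.2, whose entries are bounded. Given a generator, $q_\pi(y)$ is an average of efficiently computable positive terms. It can be estimated within any fixed factor greater than one in randomized polynomial time with an NP oracle (Stockmeyer, 1983). Monte Carlo averaging of $\log(Q_\beta(Y)/q_\pi(Y))$ then estimates $I(\pi)$ to within 1.

Under the hypothesis, some polynomial-size generator for $X^{f^*}$ has information exceeding that of every generator for $X^{-f^*}$ by at least 3. Two quantifiers over generators, followed by this comparison, decide $\mathcal L$ within the polynomial hierarchy. □

## 6 Summary

We have shown that reference priors for linear regression on a cube can encode arbitrary exponential-time computations. For the minimax risk, error $d/4+1$ is attainable by MCMC, error $d^{1-\gamma}$ is PSPACE-complete, and error $2^{-d}$ is EXP-complete. In the last two cases the Blahut-Arimoto algorithm already attains the optimal complexity class.

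These are worst-case results. The designs in Theorem 1 have exponentially small singular values, although those in Theorem 2(b) need only inverse polynomial precision. We do not know the complexity for well-conditioned or random designs, or when the error is a small constant multiple of $d$.
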